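# WHEN A CONSTRAINT AT A SINGLE POINT CHANGES THE MINIMAX RATE IN LAGUERRE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density $f$ of a nonnegative variable $X$, lying in a Sobolev-Laguerre ball of known index $\alpha>1$, is estimated from observations of $Y=X+V$. The noise $V\ge0$ has a known density which behaves like $x^{q-1}$ at the origin and whose Fourier transform does not vanish and decays with order $p$, where $1\le p\le q$ and $q$ is an integer. Under regularity conditions on the noise, we find the exact order of the minimax integrated risk under every constraint $f(x_0)=c$ that meets the interior of the ball. No constraint other than $f(0)=0$ changes the rate. The constraint $f(0)=0$ improves it, by a power of $n$, if and only if $p<q<2p+\min\{(\alpha-1)/2,1\}$. A single estimator, which is not told the constraint, attains all these rates. In contrast, when $q>p$, the usual Laguerre deconvolution estimator and its constrained version converge at best logarithmically, whatever the choice of the dimension.

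**Keywords.** Constrained estimator, deconvolution, Laguerre basis, lower bound, minimax rate

**AMS Classification.** 62G07-62G20

## 1. Introduction

Comte and Dion (2017) show how to correct a Laguerre projection estimator so that it takes a prescribed value at 0. The corrected and the initial estimator have risk bounds of the same order, and the authors leave open whether a constraint at another point can be useful. As these results are upper bounds for a given procedure, they raise the following question: can a constraint at one point change the best possible rate of convergence?

We answer it in the convolution model
$$Y_i=X_i+V_i,\qquad i=1,\dots,n,\tag{1.1}$$
where all the variables are independent and nonnegative, the $X_i$ have unknown density $f$, and the $V_i$ have known density $g$. One may expect a negative answer, since the constraint removes only one of infinitely many degrees of freedom. Yet take $g(x)=2x\mathbb 1_{[0,1]}(x)$ and a large enough Sobolev-Laguerre ball of index 5. We prove that the minimax mean integrated squared error (MISE) has order $n^{-5/7}$, both without constraint and under $f(0)=1$, and order $n^{-20/27}$ under $f(0)=0$.

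Two indices of the noise are involved: the order $p$ of decay of its Fourier transform, and the integer $q$ such that $g(x)\asymp x^{q-1}$ near 0. Laguerre deconvolution was developed by Comte *et al.* (2017) and Vareschi (2015) for regression, and by Mabon (2017) for densities. The polynomial rates in these works are obtained under stability conditions, typically that the Laplace transform of $g$ has no zero in the right half-plane. In our setting this forces $q=p$. For Gamma noise, the bounds of Mabon (2017) and Comte and Dion (2017) give the rate $n^{-\alpha/(\alpha+2p)}$ on a ball of index $\alpha$. Vareschi (2015) proves that this exponent is optimal in a Gaussian sequence model. For $q>p$, which is the case where the constraint can matter, we know of no earlier minimax result on Sobolev-Laguerre balls, with or without constraint.

Our estimator inverts the convolution in two ways. Near the origin it solves a Volterra equation of the second kind, a reduction used by Abramovich *et al.* (2013). Elsewhere it uses Fourier inversion. One-sided inversion formulae also appear in Belomestny and Goldenshluger (2021). That a small density is easier to estimate is known for direct observations, see Patschkowski and Rohde (2016), and the order $\sqrt m$ of Laguerre variance terms was pointed out by Comte and Genon-Catalot (2018). Our lower bound uses a heavy-tailed reference density, as in Fan (1991). What is new is the competition between the two inversions. The hardest part of $f$ lies where their costs are equal, and the constraint $f(0)=0$ moves this location.

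Section 2 gives the assumptions, the estimator and its risk bound. The minimax rates are stated in Section 3. Section 4 deals with the usual estimator, and Section 5 concludes. The proofs are gathered in Section 6.

## 2. Estimation strategy

### 2.1. Notations.

Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, be the Laguerre basis of $\mathbb L^2(\mathbb R^+)$. We set $a_k(h)=\langle h,\varphi_k\rangle$ and denote by $P_m$ the orthogonal projection on $\mathcal S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$. The $\mathbb L^2$-norm is $\|\cdot\|$, the Fourier transform is $h^*(\xi)=\int e^{i\xi x}h(x)dx$, and $f_Y=f\star g$.

Fix $\alpha>1$ and $L>0$, and write $|h|_\alpha^2=\sum_kk^\alpha a_k^2(h)$. Let $\mathcal F$ be the set of densities on $\mathbb R^+$ such that $|f|_\alpha^2\le L$. Its elements are continuous. For $x_0,c\ge0$, put
$$\mathcal F(x_0,c)=\{f\in\mathcal F:\ f(x_0)=c\}.$$
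The constraint $(x_0,c)$ is called *admissible* if some $f\in\mathcal F(x_0,c)$ satisfies $|f|^2_\alpha<L$. Any given constraint is admissible for $L$ large enough. The minimax risk on a class $\mathcal G$ is
$$R_n(\mathcal G)=\inf_{\widehat f}\sup_{f\in\mathcal G}\mathbb E\|\widehat f-f\|^2,$$
the infimum being over all estimators based on $Y_1,\dots,Y_n$. Constants $C$, and those implied by $\asymp$, may depend on $g,\alpha,L,x_0,c$, but not on $n$, $m$ or $f$.

### 2.2. Assumptions on the noise.

Throughout the paper, $p\ge1$ is real, $q\ge p$ is an integer, and the following conditions hold.

**(A1)** $|g^*(\xi)|\ge C^{-1}(1+|\xi|)^{-p}$ for all real $\xi$.

**(A2)** For every integer $k\ge0$, $x^kg$ is integrable and $|(x^kg)^*(\xi)|\le C_k(1+|\xi|)^{-p}$.

**(A3)** $g$ is $C^\infty$ on some interval $[0,\tau]$, with $g^{(k)}(0)=0$ for $k\le q-2$ and $\kappa:=g^{(q-1)}(0)>0$.

We take $\tau\le1$ so small that $g(x)\asymp x^{q-1}$ on $[0,\tau]$.

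Gamma densities with integer shape $p$ satisfy the assumptions with $q=p$. For $q\ge2$, the Beta density $g(x)=qx^{q-1}\mathbb 1_{[0,1]}(x)$ satisfies them with $p=1$. Indeed, $x^kg$ has bounded variation, and
$$i\xi g^*(\xi)=qe^{i\xi}-\int_0^1e^{i\xi x}g'(x)dx,$$
where the integral has modulus less than $q$ for $\xi\ne0$ and tends to 0 at infinity. Convolving these two examples yields all the other pairs of integers $p\le q$.

### 2.3. Estimation method.

Set $\gamma=\min\{(\alpha-1)/2,1\}$ and, for $0<x\le1$,
$$\omega_\alpha(x)=x^\gamma\ \text{ if }\alpha\neq3,\qquad\omega_3(x)=x\sqrt{\log(e/x)}.$$
This increasing function bounds $|f(x)-f(0)|$ on $\mathcal F$, up to a constant (Lemma 6.1). Our estimator depends on a *profile* $\omega$, equal either to 1 or to $\omega_\alpha$. For $m\ge1$, define
$$b_m=\min\{x\in[1/m,1]:\ m^{q-p}x^p\omega(x)\ge1\},\qquad b=\frac{\tau b_m}4,\qquad v(m)=\sqrt{mb_m}\Big(\frac m{b_m}\Big)^p.\tag{2.1}$$
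Note that $m^{q-p}b_m^p\omega(b_m)=1$ whenever $b_m>1/m$.

Informally, the elements of $\mathcal S_m$ oscillate near $x$ with frequency $\sqrt{m/x}$. Fourier inversion multiplies the variance there by $(m/x)^p$. Volterra inversion multiplies it by the larger factor $(m/x)^q$, but it only uses observations of size at most about $x$, whose density is $O(x^q\omega(x))$. The two costs meet at $b_m$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $j<m$ we split $\varphi_j=\varphi_j^-+\varphi_j^+$ on $\mathbb R^+$, where
$$\begin{cases}\varphi_j^-(x)=\varphi_j(x)\zeta(x/b),\quad\varphi_j^+(x)=\varphi_j(x)(1-\zeta(x/b))&\text{if }b_m>1/m,\\ \varphi_j^-(x)=0,\quad\varphi_j^+(x)=\varphi_j(x)\zeta(-mx)&\text{if }b_m=1/m.\end{cases}$$
In both cases $\varphi_j^+$ is a Schwartz function on $\mathbb R$, and we set
$$u_j^+(y)=\frac1{2\pi}\int e^{-i\xi y}\frac{(\varphi_j^+)^*(\xi)}{g^*(-\xi)}d\xi.$$
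Let $u_j^-$ vanish on $(2b,\infty)$ and be, on $[0,2b]$, the unique continuous solution of the Volterra equation
$$\kappa u_j^-(x)+\int_x^{2b}g^{(q)}(y-x)u_j^-(y)dy=(-1)^q(\varphi_j^-)^{(q)}(x).\tag{2.2}$$
The estimator is
$$\widehat f_m=\sum_{j<m}\widehat a_j\varphi_j,\qquad\widehat a_j=\frac1n\sum_{i=1}^n(u_j^-+u_j^+)(Y_i).$$
Under the constraint $f(0)=c$, we may apply to it the correction of Comte and Dion (2017):
$$\widetilde f_m=\widehat f_m-K_m\sum_{j<m}\varphi_j,\qquad K_m=\frac1m\Big(\sum_{j<m}\widehat a_j-\frac c{\sqrt2}\Big).\tag{2.3}$$

### 2.4. Risk bound.

**Proposition 2.1.** *Assume (A1)-(A3). For either profile, every $f\in\mathcal F$ and every $m\ge1$, we have $\mathbb E[\widehat a_j]=a_j(f)$ for $j<m$, and*
$$\mathbb E\|\widehat f_m-f\|^2\le Cm^{-\alpha}+C\Big(1+\frac{f(0)}{\omega(b_m)}\Big)\frac{v(m)}n.$$
*If $f(0)=c$, the same bound holds for $\widetilde f_m$.*

## 3. Minimax rates under constraint

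### 3.1. Main result.

For $u\ge0$, let
$$d(u)=p+\frac12+\Big(p-\frac12\Big)\min\Big\{1,\frac{q-p}{p+u}\Big\}.$$
Let $\beta=(2p-1)/(4p+4)$ if $\alpha=3$ and $p<q<2p+1$, and $\beta=0$ otherwise. Define
$$r_n=n^{-\alpha/(\alpha+d(0))},\qquad r_n^0=\Big(\frac{\log^\beta n}n\Big)^{\alpha/(\alpha+d(\gamma))}.$$

**Theorem 3.1.** *Assume (A1)-(A3), and let $n\to\infty$.*

*(i) $R_n(\mathcal F)\asymp r_n$, and $R_n(\mathcal F(x_0,c))\asymp r_n$ for every admissible $(x_0,c)\ne(0,0)$.*

*(ii) If $(0,0)$ is admissible, then $R_n(\mathcal F(0,0))\asymp r_n^0$.*

*The ratio $r_n^0/r_n$ tends to zero polynomially if $p<q<2p+\gamma$, and equals 1 otherwise.*

The upper bounds are attained by $\widehat f_m$ for a suitable $m$, with $\omega=1$ in (i) and $\omega=\omega_\alpha$ in (ii). When $x_0=0$ they are also attained by $\widetilde f_m$, which satisfies the constraint.

The index $d(0)$ goes from $p+1/2$ for $q=p$, which gives the exponent familiar from Fan (1991), to $2p$ for $q\ge2p$. For the triangular noise $g(x)=2x\mathbb 1_{[0,1]}(x)$, we have $p=1$, $q=2$, and the rates are as follows.

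| | no constraint, or $(x_0,c)\ne(0,0)$ | $f(0)=0$ |
|---|---|---|
| $1<\alpha<3$ | $n^{-\alpha/(\alpha+2)}$ | $n^{-\alpha/(\alpha+3/2+1/(\alpha+1))}$ |
| $\alpha=3$ | $n^{-3/5}$ | $(n^{-1}\log^{1/8}n)^{12/19}$ |
| $\alpha>3$ | $n^{-\alpha/(\alpha+2)}$ | $n^{-\alpha/(\alpha+7/4)}$ |

### 3.2. Unknown constraint.

The faster rate is due to $f$ vanishing at 0, and one does not need to know in advance that it does.

**Theorem 3.2.** *Assume (A1)-(A3). There is an estimator $\bar f$, depending only on $g$, $\alpha$ and $L$, such that for $n$ large enough*
$$\sup_{f\in\mathcal F}\mathbb E\|\bar f-f\|^2\le Cr_n\qquad\text{and}\qquad\sup_{f\in\mathcal F(0,0)}\mathbb E\|\bar f-f\|^2\le Cr_n^0.$$

Thus, under any admissible constraint, no procedure that uses the constraint has a maximal risk of smaller order than $\bar f$.

## 4. The triangular estimator

Mabon (2017) and Comte and Dion (2017, Section 5.1) estimate $f$ by solving a triangular system. Their estimator is the function $\check f_m\in\mathcal S_m$ such that
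$$a_k(\check f_m\star g)=\widehat c_k:=\frac1n\sum_{i=1}^n\varphi_k(Y_i),\qquad k<m.\tag{4.1}$$
Comte *et al.* (2017) note that excluding zeros of the Laplace transform of $g$ prevents this system from being exponentially ill-conditioned. We show that such zeros always exist when $q>p$, and that neither the constraint nor model selection makes up for them.

**Theorem 4.1.** *Assume (A1)-(A3) with $q>p$, and let $(0,c)$ be admissible. Let $t_m$ denote either $\check f_m$ or the result of applying the correction (2.3) to $\check f_m$. Then, for $n$ large enough,*
$$\sup_{f\in\mathcal F(0,c)}\mathbb E\Big[\inf_{m\ge1}\|t_m-f\|^2\Big]\ge C^{-1}(\log n)^{-\alpha}.$$

The infimum is inside the expectation, so the bound covers every data-driven choice of $m$.

## 5. Concluding remarks

Under (A1)-(A3), the correction of Comte and Dion (2017) is rate optimal once it is applied to suitable coefficient estimators. When $q>p$, changing these coefficient estimators improves the rate from logarithmic to polynomial, and Theorem 3.1 shows that the order of the risk cannot be improved further. A constraint at a point $x_0>0$ never improves the rate.

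We have not treated adaptation to $\alpha$, non-integer $q$, or survival function estimation.

## 6. Proofs

### 6.1. Three lemmas on the Laguerre basis.

**Lemma 6.1.** *Every $f\in\mathcal F$ satisfies $\|f\|^2\le L+2$, $\|f\|_\infty\le C$, and $|f(x)-f(0)|\le C_1\omega_\alpha(x)$ for $0<x\le1$, where $C_1$ depends only on $\alpha$ and $L$.*

*Proof.* As $|\varphi_k|\le\sqrt2$ on $\mathbb R^+$, we have $|a_0(f)|\le\sqrt2$. This gives the first bound and $\sum_k(k+1)^\alpha a_k^2(f)\le C$. The second bound follows by the Cauchy-Schwarz inequality. The identity $\varphi_k'=-\varphi_k-2\sum_{j<k}\varphi_j$ gives $|\varphi_k(x)-\varphi_k(0)|\le C\min\{1,(k+1)x\}$. Hence
$$|f(x)-f(0)|^2\le C\sum_{k\ge1}k^{-\alpha}\min\{1,k^2x^2\}\le C\omega_\alpha^2(x).\qquad\square$$

**Lemma 6.2.** *Let $\Lambda_k=\sum_{j<m}(\varphi_j^{(k)})^2$. With constants depending only on $k$:*

*(a) $\Lambda_k(x)\le C(m/x)^{k+1/2}$ for $0<x\le m$;*

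*(b) $\Lambda_k(x)\le Cm^{2k+1}$ for $|x|\le2/m$;*

*(c) $\int_x^\infty\Lambda_k\le Cm^{k+1/2}x^{1/2-k}$ for $k\ge1$ and $0<x\le1$.*

*Proof.* Put $\partial h=h'+h$. For $j\ge l$, we have $\partial^l\varphi_j(x)=\sqrt2(-2)^lL^{(l)}_{j-l}(2x)e^{-x}$, where $L_i^{(l)}$ is the generalised Laguerre polynomial. For $j<l$, $\partial^l\varphi_j=0$. By the orthogonality relations of these polynomials, the $\partial^l\varphi_j$ are orthogonal for the weight $x^l$, with squared norms $2^lj!/(j-l)!$. So, for $t\in\mathcal S_m$ with $\|t\|=1$,
$$\int_x^\infty(\partial^lt)^2\le(2m/x)^l.\tag{6.1}$$
With $h=\partial^lt$ and $x\le m$, this gives
$$h^2(x)=-2\int_x^\infty h\,(\partial h-h)\le C(m/x)^{l+1/2}.$$
Now $t^{(k)}$ is a fixed linear combination of the $\partial^lt$, $l\le k$, and $\Lambda_k(x)=\sup_tt^{(k)}(x)^2$. This proves (a).

For (c), integrate (a) on $[x,m]$ and note that $\int_m^\infty\Lambda_k\le Cm$, by (6.1) applied to each $\varphi_j$.

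Finally, the explicit expression of $L_j$ shows that its $l$-th derivative at $y$ has modulus at most $j^le^{j|y|}$, which gives (b). $\square$

For $s\ge0$, let $\|h\|_s^2=\sum_k(2k+1)^sa_k^2(h)$, with scalar product $\langle\cdot,\cdot\rangle_s$. The operator $\mathcal Lh=-(xh')'+xh$ satisfies $\mathcal L\varphi_k=(2k+1)\varphi_k$. If $h$ is smooth on $[0,\infty)$ with polynomially bounded derivatives, integration by parts leaves no boundary term, and for integer $l$,
$$\|h\|_{2l}=\|\mathcal L^lh\|.\tag{6.2}$$

**Lemma 6.3.** *Let $0<w\le\nu\le1$. Suppose that $h$ is smooth on $[0,\infty)$, vanishes on $[2\nu,\infty)$, and satisfies $|h^{(l)}|\le C_lAw^{-l}$ for all $l\ge0$. Then $\|h\|_s^2\le CA^2\nu(\nu/w^2)^s$, where $C$ depends only on $s$ and the $C_l$.*

*Proof.* We have $(\mathcal Lh)^{(l)}=-xh^{(l+2)}-(l+1)h^{(l+1)}+xh^{(l)}+lh^{(l-1)}$. Thus $\mathcal Lh$ satisfies the same assumptions with $A\nu/w^2$ in place of $A$, and other constants. By (6.2), the result holds for even integers $s$. Hölder's inequality extends it to all $s\ge0$. $\square$

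### 6.2. Proof of Proposition 2.1.

*Unbiasedness.* By Fubini's theorem and Fourier inversion, $\mathbb E[u_j^+(x+V_1)]=\varphi_j^+(x)$. For $0\le x\le2b$, put
$$U(x)=\mathbb E[u_j^-(x+V_1)]=\int_x^{2b}u_j^-(y)g(y-x)dy.$$
By (A3), the derivatives of $U$ of order less than $q$ vanish at $2b$, and $(-1)^qU^{(q)}$ is the left-hand side of (2.2). All the derivatives of $\varphi_j^-$ vanish at $2b$ as well. Hence $U=\varphi_j^-$ on $[0,2b]$. For $x>2b$, both $\mathbb E[u_j^-(x+V_1)]$ and $\varphi_j^-(x)$ are zero. Therefore $\mathbb E[\widehat a_j]=\mathbb E[\varphi_j(X_1)]=a_j(f)$.

*Volterra part.* We may assume $b_m>1/m$. Let $M=\sup_{[0,2b]}f$, so that $M\le f(0)+C\omega(b_m)$ by Lemma 6.1. By (A3), $f_Y(y)\le CMy^q$ on $[0,2b]$. Gronwall's lemma applied to (2.2) yields
$$y^{q/2}|u_j^-(y)|\le Cy^{q/2}|(\varphi_j^-)^{(q)}(y)|+C\int_y^{2b}x^{q/2}|(\varphi_j^-)^{(q)}(x)|dx.$$
It follows that $\mathbb E[u_j^-(Y_1)^2]\le CM\int_0^{2b}y^q(\varphi_j^-)^{(q)}(y)^2dy$. By Leibniz's formula and Lemma 6.2(a),
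$$\sum_{j<m}\mathbb E[u_j^-(Y_1)^2]\le CM\sum_{k=0}^qb^{2k-2q}\int_0^{2b}y^q\Big(\frac my\Big)^{k+1/2}dy\le CMm^{q+1/2}b^{1/2}\sum_{k=0}^q(mb)^{k-q}.$$
Since $mb\ge\tau/4$ and $m^q\omega(b_m)=(m/b_m)^p$, this is at most $CMv(m)/\omega(b_m)$.

*Fourier part.* Let $E_s=\sum_{j<m}\int|\xi|^{2s}|(\varphi_j^+)^*(\xi)|^2d\xi$. As $\|f_Y\|_\infty\le\|f\|_\infty\le C$, Plancherel's identity and (A1) give
$$\sum_{j<m}\mathbb E[u_j^+(Y_1)^2]\le C(E_0+E_p).$$
By orthonormality and Lemma 6.2(b), $E_0\le Cm\le Cv(m)$. Now let $k\ge1$ be an integer. If $b_m>1/m$, Lemma 6.2(a) and (c) give
$$E_k\le C\int_b^\infty\Lambda_k+C\sum_{l=1}^kb^{-2l}\int_b^{2b}\Lambda_{k-l}\le Cm^{k+1/2}b_m^{1/2-k}.$$
If $b_m=1/m$, we use Lemma 6.2(b) on $[-2/m,1/m]$ and Lemma 6.2(c) on $[1/m,\infty)$. We obtain $E_k\le Cm^{2k}$, which is the same bound. Hölder's inequality between $k=\lfloor p\rfloor$ and $k=\lfloor p\rfloor+1$ then gives $E_p\le Cv(m)$.

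Adding the squared bias $\|f-P_mf\|^2\le Lm^{-\alpha}$ proves the bound for $\widehat f_m$. Proposition 2.2 of Comte and Dion (2017) states that, for unbiased coefficients and $f(0)=c$, the correction (2.3) increases the MISE by at most $m^{-1}(\sum_{k\ge m}a_k(f))^2$. By the Cauchy-Schwarz inequality, this is at most $Cm^{-\alpha}$. $\square$

### 6.3. A family of constrained densities.

Fix an admissible $(x_0,c)$. Take $\omega=\omega_\alpha$ if $(x_0,c)=(0,0)$, and $\omega=1$ otherwise. If $x_0>0$, decrease $\tau$ so that $\tau<x_0$. Let $m\ge1$, and let $b_m$ and $b$ be given by (2.1).

*The reference density.* Choose $f_*\in\mathcal F(x_0,c)$ with $|f_*|^2_\alpha<L$. Let $k_0=\lceil\alpha/2\rceil+2$. Choose a smooth density $f^\flat$ on $\mathbb R^+$ such that $f^\flat(x_0)=c$, $f^\flat>0$ on $\mathbb R^+\setminus\{x_0\}$, and $f^\flat(x)$ is proportional to $x^{-k_0}$ for large $x$. By (6.2), $|f^\flat|_\alpha<\infty$.

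If $(x_0,c)\ne(0,0)$, set $h=0$. If $(x_0,c)=(0,0)$, put $\eta_\nu(x)=x\zeta(x/\nu)$, $J=\lfloor\log_2(1/b)\rfloor$ and
$$h=b^{(\alpha-3)/2}\eta_{2b}\ \ (\alpha<3),\qquad h=J^{-1/2}\sum_{l=0}^{J-1}\eta_{2^{-l}}\ \ (\alpha=3),\qquad h=\eta_1\ \ (\alpha>3).$$
Then $h\ge0$, $h(0)=0$, $\int h\le C$, and $h\ge C^{-1}\omega_\alpha(b_m)$ on $[b/2,2b]$.

Moreover, $\|h\|_\alpha\le C$. Indeed, Lemma 6.3 gives $\|\eta_\nu\|_s^2\le C\nu^{3-s}$, which settles the case $\alpha\ne3$. For $\alpha=3$, we use that for $l\le l'$,
$$|\langle\eta_{2^{-l}},\eta_{2^{-l'}}\rangle_3|\le\|\eta_{2^{-l}}\|_4\|\eta_{2^{-l'}}\|_2\le C2^{-(l'-l)/2}.$$

Consequently, for a small $\varepsilon>0$ independent of $m$,
$$f_0=\Big(1-\varepsilon-\varepsilon\int h\Big)f_*+\varepsilon f^\flat+\varepsilon h$$
is a density with $f_0(x_0)=c$ and $|f_0|_\alpha\le L'$, for some $L'<\sqrt L$ independent of $m$. For every constraint, $f_0\ge\varepsilon f^\flat$, and
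$$f_0\ge C^{-1}\omega(b_m)\quad\text{on }[b/2,2b].\tag{6.3}$$

We need two lower bounds on $f_0\star g$. Restricting $\int f_0(y-x)g(x)dx$ to $x\in[\tau/8,\tau/4]$ gives
$$f_0\star g(y)\ge C^{-1}(1+y)^{-k_0},\qquad y\ge\tau/2.\tag{6.4}$$
For $y\in[b,\tau]$, restrict $\int f_0(x)g(y-x)dx$ to $x\in[b/2,3b/4]$, where $g(y-x)\ge C^{-1}b^{q-1}$. With (6.3), and with (6.4) for $y\in[\tau,2\tau]$, we get
$$f_0\star g(y)\ge C^{-1}b^q\omega(b_m),\qquad b\le y\le2\tau.\tag{6.5}$$

*The perturbations.* Let $\Psi$ be smooth with compact support in $(0,1)$, and such that $\psi=\Psi^{(q+k_0)}$ has norm 1. For $\delta>0$, set
$$N=\lceil\sqrt{mb_m}\rceil,\qquad w=b/N,\qquad A=\delta m^{-\alpha/2}b^{-1/2},\qquad y_i=b+(i-1)w.$$
Thus $b/w^2\asymp m$. With $\psi_i(x)=\psi((x-y_i)/w)$, define
$$f_\sigma=f_0+A\sum_{i=1}^N\sigma_i\psi_i,\qquad\sigma\in\{-1,1\}^N.$$

**Lemma 6.4.** *There is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $m\ge1$, the $f_\sigma$ belong to $\mathcal F(x_0,c)$ and satisfy $f_\sigma\ge f_0/2$. If $\sigma$ and $\sigma'$ differ in one coordinate, then*
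$$\chi^2(f_{\sigma'}\star g,\,f_\sigma\star g)\le\frac{C\delta^2}{m^\alpha v(m)}.$$

*Proof.* The $\psi_i$ have integral zero and disjoint supports in $(b,2b)$, an interval which does not contain $x_0$. Lemma 6.3 gives $\|f_\sigma-f_0\|_\alpha^2\le CA^2bm^\alpha=C\delta^2$. As $1/m\le b_m$,
$$A\le C\delta b_m^{(\alpha-1)/2}\le C\delta\omega(b_m).$$
With (6.3), this proves the first assertion.

If $\sigma$ and $\sigma'$ differ in coordinate $i$, the divergence is at most $8A^2\int(\psi_i\star g)^2/(f_0\star g)$. Write $g=g_1+g_2$ with $g_1(x)=g(x)\zeta(2x/\tau)$. By (A3) and $q$ integrations by parts, $|(x^kg_1)^*(\xi)|\le C(1+|\xi|)^{-q}$ for each $k$. By (A2) and $q\ge p$, it follows that $|(x^kg_2)^*(\xi)|\le C(1+|\xi|)^{-p}$.

For $l\le k_0$, the function $x^l\psi(x)$ has zero moments of orders $0,\dots,q-1$, so its Fourier transform is $O(|\xi|^q)$ at 0. Let $\psi_{i,l}(x)=((x-y_i)/w)^l\psi_i(x)$. If $|\phi^*(\xi)|\le C(1+|\xi|)^{-s}$ with $0\le s\le q$, Plancherel's identity and a change of variable give
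$$\|\psi_{i,l}\star\phi\|^2\le Cw^{2s+1}\int|(x^l\psi)^*(\xi)|^2|\xi|^{-2s}d\xi\le Cw^{2s+1}.\tag{6.6}$$

The function $\psi_i\star g_1$ is supported in $[b,2\tau]$. By (6.5) and (6.6),
$$\int\frac{(\psi_i\star g_1)^2}{f_0\star g}\le\frac{Cw^{2q+1}}{b^q\omega(b_m)}\le\frac{Cw}{m^q\omega(b_m)}\le Cw\Big(\frac{b_m}m\Big)^p,$$
the last inequality being the one that defines $b_m$.

The function $\psi_i\star g_2$ is supported in $[\tau/2,\infty)$, and
$$(y-y_i)^{k_0}(\psi_i\star g_2)(y)=\sum_{l=0}^{k_0}\binom{k_0}lw^l\big(\psi_{i,l}\star(x^{k_0-l}g_2)\big)(y).$$
Since $(1+y)^{k_0}\le C(1+(y-y_i)^{2k_0})$, the bounds (6.4) and (6.6) give
$$\int\frac{(\psi_i\star g_2)^2}{f_0\star g}\le Cw^{2p+1}\le Cw\Big(\frac{b_m}m\Big)^p.$$
We conclude by noting that $A^2w=\delta^2m^{-\alpha}/N$ and $N(m/b_m)^p\ge v(m)$. $\square$

### 6.4. Proof of Theorem 3.1.

We first compute $v(m)$. If $\omega(x)=x^u$ with $u\in\{0,\gamma\}$, then $b_m=m^{-\min\{1,(q-p)/(p+u)\}}$ and $v(m)=m^{d(u)}$. If $\omega=\omega_3$, the same formulae hold with $u=1$ when $q=p$ or $q\ge2p+1$. For $\omega=\omega_3$ and $p<q<2p+1$,
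$$b_m\asymp m^{-(q-p)/(p+1)}(\log m)^{-1/(2p+2)},\qquad v(m)\asymp m^{d(1)}\log^\beta m.$$
Let $m_n$ be the smallest $m$ such that $m^\alpha v(m)\ge n$. Then $m_n^\alpha v(m_n)\asymp n$. Moreover, $m_n^{-\alpha}\asymp r_n$ for $\omega=1$, and $m_n^{-\alpha}\asymp r_n^0$ for $\omega=\omega_\alpha$.

The upper bounds follow from Proposition 2.1 with $m=m_n$, since $f(0)\le C$ on $\mathcal F$.

For the lower bounds, apply Lemma 6.4 with $m=m_n$. For a small fixed $\delta$, the $\chi^2$ divergences are at most $1/n$. The laws of the samples at neighbouring $\sigma$ are therefore at squared Hellinger distance at most 1. Given an estimator $\widehat f$, let $\widehat\sigma_i\in\{-1,1\}$ be the sign of $\langle\widehat f-f_0,\psi_i\rangle$. The $\psi_i$ are orthogonal with $\|\psi_i\|^2=w$, so
$$\|\widehat f-f_\sigma\|^2\ge A^2w\,\#\{i:\widehat\sigma_i\ne\sigma_i\}.$$
Theorem A.1 gives
$$R_n(\mathcal F(x_0,c))\ge A^2wN/15=\delta^2m_n^{-\alpha}/15.$$
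The constraint $(0,1)$ is always admissible, because $f(x)=e^{-x}$ has $|f|_\alpha=0$. This yields the lower bound on $\mathcal F$.

Finally, $d(\gamma)<d(0)$ exactly when $0<q-p<p+\gamma$. Otherwise $d(\gamma)=d(0)$ and $\beta=0$. $\square$

### 6.5. Proof of Theorem 3.2.

Let $\widehat f^{(1)}$ and $\widehat f^{(0)}$ be the estimators $\widehat f_{m_n}$ for the profiles $1$ and $\omega_\alpha$, each projected on the $\mathbb L^2$ ball of radius $\sqrt{L+2}$. By Lemma 6.1, the projection does not increase the losses, and it makes them bounded. If $r_n^0=r_n$, take $\bar f=\widehat f^{(1)}$.

Assume now that $p<q<2p+\gamma$. Let $m=m_n$, $b_m$ and $b$ refer to the profile $\omega_\alpha$, and set
$$T=\#\{i:Y_i\le b\},\qquad I=\int_0^b\mathbb P(V_1\le x)dx\asymp b^{q+1},\qquad\lambda=C_1nI\omega_\alpha(b_m).$$
Define $\bar f=\widehat f^{(0)}$ if $T\le2\lambda$, and $\bar f=\widehat f^{(1)}$ otherwise.

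We claim that $\lambda$ grows at least like a power of $n$. For large $n$ we have $b_m>1/m$, so that $b_m^{q-p}\ge m^{p-q}=b_m^p\omega_\alpha(b_m)$. Using $n\asymp m^\alpha v(m)$ and $\omega_\alpha^2(x)\ge x^{\alpha-1}$, we obtain
$$\lambda\asymp m^{\alpha+p+1/2}b_m^{q-p+3/2}\omega_\alpha(b_m)\ge(mb_m)^{\alpha+p+1/2}.$$
The claim follows from the order of $b_m$ given in Section 6.4, since $q-p<p+\gamma$.

The variable $T$ is binomial, and Lemma 6.1 gives $|\mathbb E[T]-nIf(0)|\le\lambda$. We distinguish three cases, using Chernoff's bounds and Proposition 2.1.

- If $f(0)=0$, then $\mathbb P(T>2\lambda)\le e^{-\lambda/3}$. The risk of $\bar f$ is at most $Cr_n^0+Ce^{-\lambda/3}$.
- If $0<f(0)\le5C_1\omega_\alpha(b_m)$, both estimators have risk at most $Cr_n$, and so has $\bar f$.
- If $f(0)>5C_1\omega_\alpha(b_m)$, then $\mathbb E[T]\ge4\lambda$ and $\mathbb P(T\le2\lambda)\le e^{-\lambda/2}$. The risk of $\bar f$ is at most $Cr_n+Ce^{-\lambda/2}$.

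The exponential terms are negligible, which ends the proof. $\square$

### 6.6. Proof of Theorem 4.1.

*Step 1. The Laplace transform $G(s)=\int_0^\infty e^{-sx}g(x)dx$ has a zero $s_0$ with $\operatorname{Re}s_0>0$.*

The function $(1+s)^pG(s)$ grows at most polynomially in the right half-plane. By (A1) and (A2), its modulus is bounded above and away from zero on the imaginary axis. By the Phragmén-Lindelöf principle, its modulus is at most some constant $B$ in the whole half-plane.

If $G$ had no zero, $U(s)=\log(B/|(1+s)^pG(s)|)$ would be nonnegative, harmonic, continuous up to the boundary, and bounded on the boundary. The Herglotz representation would then give $U(s)=a\operatorname{Re}s+O(1)$ for some $a\ge0$. But (A3) implies $G(s)\asymp s^{-q}$ as $s\to+\infty$ on the real axis, so that $U(s)=(q-p)\log s+O(1)$ there. As $q>p$, this is a contradiction.

*Step 2. A deterministic inequality.*

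Let $z=(s_0-1)/(s_0+1)$ and $\varrho=|z|$. Then $0<\varrho<1$, because $G(1)>0$. The generating function of the Laguerre polynomials reads
$$\sum_kz^k\varphi_k(y)=\frac{s_0+1}{\sqrt2}e^{-s_0y}.$$
As the Laplace transform of $\check f_m\star g$ vanishes at $s_0$, we get $\sum_kz^ka_k(\check f_m\star g)=0$. Hence, by (4.1),
$$Z:=\frac{s_0+1}{n\sqrt2}\sum_{i=1}^ne^{-s_0Y_i}=\sum_{k\ge0}z^k\widehat c_k=\sum_{k\ge m}z^k\big(\widehat c_k-a_k(\check f_m\star g)\big).$$
Since $|\widehat c_k|\le\sqrt2$ and $\|\check f_m\star g\|\le\|\check f_m\|$, it follows that $|Z|\le C\varrho^m(1+\|\check f_m\|)$.

Equation (4.1) for $k=0$ gives $|a_0(\check f_m)|\le\sqrt2/G(1)$. In both cases of the theorem,
$$\check f_m=t_m+\big(a_0(\check f_m)-a_0(t_m)\big)\sum_{j<m}\varphi_j.$$
Therefore,
$$|Z|\le C\sqrt m\,\varrho^m(1+\|t_m\|)\qquad\text{for all }m\ge1.\tag{6.7}$$
Let $D=\lceil4\log n/\log(1/\varrho)\rceil$, so that $\sqrt m\varrho^m\le Cn^{-2}$ for all $m\ge D$.

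*Step 3. Choice of $f$.*

Consider the family of Section 6.3 for the constraint $(0,c)$, with $\delta=\delta_0$ and with $m'=\theta D$ in place of $m$, where $\theta$ is a fixed integer. Put $H=A\sum_i\psi_i$, so that $\|H\|^2=\delta_0^2m'^{-\alpha}$. Since $\psi$ is a derivative, $H=wH_1'$ for a function $H_1$ supported in $(b,2b)$ with $\|H_1\|\le C\|H\|$. For $t\in\mathcal S_D$ with $\|t\|=1$, integration by parts and (6.1) give
$$|\langle H,t\rangle|\le Cw\sqrt{D/b}\,\|H\|\le C\theta^{-1/2}\|H\|.$$
Choose $\theta$ so large that $\|P_DH\|\le\|H\|/2$. Then one of the two densities $f=f_0\pm H\in\mathcal F(0,c)$ satisfies
$$\|f-P_Df\|^2\ge\tfrac34\|H\|^2\ge C^{-1}(\log n)^{-\alpha}.\tag{6.8}$$

*Step 4. Conclusion.*

Under this $f$, the variables $e^{-s_0Y_i}$ have modulus at most 1, and they are centred because $G(s_0)=0$. As $f\ge\varepsilon f^\flat/2$, their second absolute moment is at least $C^{-1}$. Thus $\mathbb E|Z|^2\ge C^{-1}/n$ and $\mathbb E|Z|^4\le C/n^2$. By the Paley-Zygmund inequality, $|Z|\ge C^{-1}n^{-1/2}$ with probability at least $C^{-1}$.

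On this event, (6.7) gives $\|t_m\|\ge C^{-1}n^{3/2}-1$ for all $m\ge D$. Hence $\|t_m-f\|\ge1$ for all these $m$ when $n$ is large. For $m<D$, we have $t_m\in\mathcal S_D$, and $\|t_m-f\|^2$ is bounded from below by (6.8). $\square$

## Appendix A. Assouad's lemma

The following statement is a special case of Theorem 2.12 in Tsybakov (2009).

**Theorem A.1.** *Let $(\mathbb P_\sigma)$, $\sigma\in\{-1,1\}^N$, be probability measures such that $\int(\sqrt{d\mathbb P_\sigma}-\sqrt{d\mathbb P_{\sigma'}})^2\le1$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator $\widehat\sigma$ satisfies*
$$\max_\sigma\mathbb E_\sigma\#\{i:\widehat\sigma_i\ne\sigma_i\}\ge\frac N2\Big(1-\frac{\sqrt3}2\Big)\ge\frac N{15}.$$

## References

Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electron. J. Stat.* **7**, 1094–1128.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615–649.

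Comte, F., Cuenod, C.-A., Pensky, M. and Rozenholc, Y. (2017). Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. *J. R. Stat. Soc. Ser. B* **79**, 69–94.

Comte, F. and Dion, C. (2017). Laguerre estimation under constraint at a single point. Preprint.

Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273–296.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scand. J. Stat.* **44**, 707–740.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44**, 255–287.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

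Vareschi, T. (2015). Noisy Laplace deconvolution with error in the operator. *J. Statist. Plann. Inference* **157–158**, 16–35.
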